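# Breaking the Curse of Horizon in Conformal Off-Policy Prediction with $N^{3/4}$ Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction converts any black-box model into a prediction interval with guaranteed coverage. For the return of a target policy, subsampling achieves this at a cost exponential in the horizon. We determine the optimal cost in Markov decision processes with $N$ states in total, horizon $K\le\sqrt N$ and policy ratios at most $\rho$. The interval must cover for every process and every black box. It must also be nearly as short as the oracle interval when the black box is right and the state density ratios are bounded. If the black box supplies return distributions and state density ratios, the number of calibration trajectories needed is, up to logarithmic factors,
$$\min\{\rho^K,\;K^{1/3}N^{2/3},\;N^{3/4}\}.$$
The cost is therefore sublinear in the number of states, and it stops growing with the horizon at $K=N^{1/4}$. With return distributions alone it is $\min\{\rho^K,N\}$.

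## 1 Introduction

A clinician considering a new treatment regime wants to know the range of outcomes that a patient may experience under it. Usually the only evidence is a set of trajectories logged under another policy. Zhang, Shi and Luo (2023) posed this as the problem of constructing a prediction interval (PI) for the target policy's return, given the initial state, with coverage that survives misspecification of the outcome model. Their method keeps the trajectories that agree with a pseudo policy at every stage. Exponentially few are kept, and they left open how to remove this curse of horizon.

For point estimation, the usual remedy is to use the Markov property and fit a value function or a state density ratio. The resulting guarantees depend on the fitted functions being accurate, which is the kind of assumption conformal prediction is meant to avoid. We ask how many trajectories it takes to turn such a fit into a PI that is valid whether or not the fit is any good.

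### 1.1 Related Work

**Conformal off-policy prediction.** Taufiq et al. (2022) and Foffano et al. (2023) weight by an estimated likelihood ratio of the return, and the estimation error enters their coverage bounds. Gan et al. (2025) calibrate a return model on pseudo-returns, a device we borrow. Their coverage is asymptotic, with a deficit that depends on the errors of the fitted functions.

**Off-policy evaluation.** State density ratios underlie the estimators of Liu et al. (2018) and Kallus and Uehara (2020). Feng et al. (2020) obtain confidence intervals from quadratic Bellman statistics, assuming that the value function lies in a known kernel class. Van der Laan and Kallus (2026) recalibrate a fitted ratio against functions of its own values, which leaves an unobserved refinement error. Replaying transitions from queues is due to Mandel et al. (2016). Foster et al. (2022), Jia et al. (2024) and Xi and Xie (2026) prove lower bounds by hiding structure in states that are seldom repeated. Our lower bounds must hold with sample sizes nearly equal to the number of states in a stage.

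**Distribution testing.** The closest antecedent is Lee and Barber (2021), who use repeated covariate values to certify a regression function with a sublinear sample. Chiesa and Gur (2018) study testing with untrusted advice. The exponent $2/3$ comes from closeness testing (Batu et al., 2013; Chan et al., 2014). From that literature we also take the masking of rare elements by frequent ones, flattening (Diakonikolas and Kane, 2016) and moment matching (Wu and Yang, 2019).

### 1.2 Contribution

On the methodological side, we give a calibration procedure with finite-sample coverage for the sum of arbitrary real-valued rewards. Testing the Bellman equations at every state would require order $K\sqrt N$ trajectories in our analysis of long horizons, which is linear in $N$ when $K=\sqrt N$. We test them only at rarely visited states, and join those states by exact simulation of the target policy.

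On the theoretical side, we prove that this takes $N^{3/4}$ trajectories up to logarithms, and that no procedure does better. The upper bound rests on a covariance inequality for Markov chains that needs no mixing (Lemma 2). The lower bound applies to whole trajectories, so it also covers every form of multi-step importance sampling.

## 2 Preliminaries: Bounding the Norm of a Mean

Let $Z$ be a random vector in a Euclidean space and $Z'$ an independent copy. Put
$$\theta=\|\mathbb EZ\|^2,\qquad \Phi(Z)=\|\mathbb E\,Z\otimes Z\|_F=(\mathbb E\langle Z,Z'\rangle^2)^{1/2}.$$
Given $2\ell$ independent copies $Z_i,Z_j'$ and a number $R>0$, define
$$\widehat\Gamma=\Big|\frac1{\ell^2}\sum_{i,j}\langle Z_i,Z'_j\rangle\Big|+\frac1\ell\Big(\frac1{\ell^2}\sum_{i,j}\langle Z_i,Z'_j\rangle^2\Big)^{1/2}+\frac R{\ell^2}.\tag{1}$$

**Lemma 1.** We have $\mathbb E\widehat\Gamma\le2\theta+2\Phi(Z)/\ell+R/\ell^2$. If $\|Z\|^2\le R$, then $\theta\le48^2\widehat\Gamma$ with probability at least $5/6$.

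The Frobenius norm is monotone on positive semidefinite matrices. Hence
$$\Phi\Big(\sum_{i=1}^rW_i\Big)\le r\sum_{i=1}^r\Phi(W_i)\tag{2}$$
for any random vectors $W_i$. Also $\Phi(W)\le\mathbb E\|W\|^2$.

## 3 Off-Policy Prediction in Markov Decision Processes

### 3.1 Problem Formulation

The states form disjoint finite sets $\mathcal X_1,\dots,\mathcal X_K$, whose union $\mathcal X$ has $N$ elements. At stage $k$, an action $T_k$ is chosen in state $X_k\in\mathcal X_k$. The reward $R_k\in\mathbb R$ and the next state are then drawn from a joint law depending on $(X_k,T_k)$. The last transition leads to a terminal state $\dagger$. The return is $Y=\sum_kR_k$. The initial and transition laws of this Markov decision process (MDP) are unknown.

The behavior policy $\pi_b$ and target policy $\pi_e$ are known and Markov, with $\pi_e\le\rho\pi_b$ for some $\rho\ge2$. Write $\rho_k=\pi_e(T_k|X_k)/\pi_b(T_k|X_k)$. We observe $n$ independent trajectories under $\pi_b$.

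Let $\mu(x)$ and $d(x)$ be the probabilities of visiting $x$ under $\pi_b$ and $\pi_e$. The state density ratio is $w=d/\mu$. Let $F_x$ be the distribution function of the remaining return from $x$ under $\pi_e$. The oracle interval at level $1-\beta$ is
$$C_\beta(x)=[F_x^{-1}(\beta/2),\,F_x^{-1}(1-\beta/2)].$$

Fix $\bar w\ge1$. We consider two types of black box, both independent of the calibration data.

- **Type F** supplies distribution functions $\widehat F_x$.
- **Type FW** also supplies $\widehat w:\mathcal X\to[0,\bar w]$, equal to $1$ on $\mathcal X_1$.

Let $\widehat F_\dagger$ be the point mass at zero. Define $\widehat C_\beta$ from $\widehat F$ as above, with $\widehat C_\beta=\mathbb R$ for $\beta\le0$. A black box is *$\zeta$-accurate* if $d_{\rm TV}(\widehat F_x,F_x)\le\zeta$ and, for type FW, $|\widehat w(x)-w(x)|\le\zeta w(x)$, whenever $\mu(x)>0$. It is *exact* if $\zeta=0$.

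**Definition 1.** A procedure $\widehat C$ is *valid* if, for every MDP and every black box, an independent target trajectory satisfies
$$\mathbb P\{Y^{\pi_e}\in\widehat C(X_1)\}\ge1-\alpha.$$
It is *efficient* if, whenever $w\le\bar w$ and the black box is exact, with probability at least $3/4$ we have $\widehat C(x)\subseteq C_{\alpha-\epsilon}(x)$ at every possible initial state.

Validity does not assume $w\le\bar w$. Let $n_{\rm F}$ and $n_{\rm FW}$ be the least $n$ admitting a valid and efficient procedure, in the worst case over state sets and policies with the given $N,K,\rho$. Put
$$n_0=\min\{K^{1/3}N^{2/3},\,N^{3/4}\}.$$

**Theorem 1 (Optimal calibration size).** Fix $0<\epsilon<\alpha\le1/4$, $\rho\ge2$ and $\bar w\ge40$. For all sufficiently large $N$ and all $2\le K\le\sqrt N$,
$$n_{\rm FW}=\widetilde\Theta(\min\{\rho^K,n_0\}),\qquad n_{\rm F}=\widetilde\Theta(\min\{\rho^K,N\}).$$
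Here $\widetilde\Theta$ hides powers of $\log N$ and constants depending on the fixed parameters.

The theorem follows from Proposition 1 and Theorems 2–4 below.

### 3.2 Calibration through Checkpoints

Two simple methods serve as ingredients and as benchmarks.

**Subsampling-based method.** Keep each logged transition with probability $\rho_k/\rho$. In every state, a transition is kept with probability $1/\rho$, and a kept transition follows $\pi_e$. A whole trajectory is kept with probability $\rho^{-K}$, and it then has the target law. This is the pseudo policy of Zhang et al. (2023) with a constant normalizer. A state-dependent normalizer would, in general, tilt the law of the intermediate states.

**Queue-based method.** Store each kept transition in a queue at its starting state, and simulate the target policy by removing transitions from these queues. This needs data at nearly every state that the target policy visits.

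**Proposition 1.** Under the conditions of Theorem 1, $n_{\rm FW}\le n_{\rm F}=O(\min\{\rho^K,N\log N\})$.

**Our proposal.** Choose a set $\mathcal K\supseteq\mathcal X_1$ of *checkpoints*. An *excursion* from $x\in\mathcal K$ follows $\pi_e$ until it reaches another checkpoint or $\dagger$. Let $\Lambda(x,y)$ be the probability that it ends at $y$. Its *pseudo-return* $\widetilde Y$ is its total reward plus a draw from $\widehat F$ at its endpoint. Its *rank* $U$ is drawn uniformly from $[\widehat F_x(\widetilde Y-),\widehat F_x(\widetilde Y)]$.

For an exact black box, $U$ is uniform on $[0,1]$, and
$$\sum_{x\in\mathcal K}\widehat w(x)\mu(x)\Lambda(x,y)=\widehat w(y)\mu(y),\qquad y\in\mathcal K\setminus\mathcal X_1.$$
We bound the total violation of these two properties and widen the interval accordingly. Uniformity is measured by
$$\phi(u)=J^{-1/2}\big(\mathbb I\{u\in I\}-|I|\big)_I,$$
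where $I$ ranges over the cells of the dyadic partitions of $[0,1]$ with mesh $2^{-1},\dots,2^{-J}$. Note that $\|\phi\|\le1$.

**Algorithm 1.**

*Input:* a black box of type FW, a batch size $\ell$, and $\delta\in(0,\alpha)$. Set
$$B=\rho\bar w,\quad J=\lceil\log_2(1000N\ell)\rceil,\quad\tau=J/\ell,\quad R=19B^2K\ell.$$

1. Compute visit frequencies $\bar\mu$ from $\ell$ trajectories. If $K\le N^{1/4}$, let $\mathcal K=\mathcal X$. Otherwise let $\mathcal K=\mathcal X_1\cup\{x:\bar\mu(x)\le3\tau\}$. Put $q=\bar\mu+\tau$ and $Q=\sum_{x\in\mathcal K}q(x)$.
2. Fill the queues from $\lceil26\rho\ell\rceil$ further trajectories.
3. Take $2\ell$ further trajectories. Whenever $X_k\in\mathcal K$, launch an excursion with probability $\widehat w(X_k)\rho_k/B$. Its first transition is the logged one, and the rest come from the queues.
4. For each of these trajectories, let $v(x)$ indicate a visit to $x$. Form $Z(x)=(Z^w(x),Z^F(x))$ for $x\in\mathcal K$, where
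$$Z^w(x)=B\cdot\#\{\text{excursions ending at }x\}-\widehat w(x)v(x)$$
outside $\mathcal X_1$ and $Z^w=0$ on $\mathcal X_1$. Set $Z^F(x)=B\phi(U)$ if an excursion of rank $U$ was launched at $x$, and $Z^F(x)=0$ otherwise.
5. Call a trajectory *crowded* if more than $17J$ of its excursions end at one checkpoint. If a queue runs out or a trajectory is crowded, set $\Delta=\infty$. Otherwise compute (1) with the inner product $\sum_x\langle z(x),z'(x)\rangle/q(x)$ and set
$$\Delta=96J\sqrt{Q\widehat\Gamma}+7JBK/\ell.$$
6. Run Steps 1–5 on fresh data an odd number of times, at least $5\log(1/\delta)$. Let $\widehat\Delta$ be the median.

*Output:* $\widehat C=\widehat C_{\alpha-\delta-2\widehat\Delta}$.

The algorithm uses $O(\rho\ell\log(1/\delta))$ trajectories.

**Statistical properties.** Coverage needs no condition on the black box or on $w$.

**Theorem 2 (Finite-sample coverage).** For every MDP, black box and $\ell$, with probability at least $1-\delta$ the conditional coverage of $\widehat C$, given the calibration, is at least $1-\alpha+\delta$. In particular, Algorithm 1 is valid.

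Efficiency holds for approximately correct black boxes as well.

**Theorem 3 (Efficiency).** Suppose that $K\le\sqrt N$, $w\le\bar w$, $\ell\ge n_0$, and the black box is $\zeta$-accurate with $\zeta\le N^{-1/4}$. For an absolute constant $c$, with probability at least $1-\delta$,
$$\widehat\Delta\le cBJ^3\big(\sqrt{n_0/\ell}+\zeta N^{1/4}\big).$$

Taking $\delta=\epsilon/2$ and $\ell=\widetilde O(n_0)$ makes $\widehat\Delta\le\epsilon/4$ for an exact black box. This gives $n_{\rm FW}=\widetilde O(n_0)$.

The difficulty in Theorem 3 is that residuals across excursions are not martingale differences. They can remain correlated throughout a trajectory. The next lemma shows that the number of states limits this correlation.

**Lemma 2 (Covariance of excursions).** Suppose $w\le\bar w$ and $\mu\le2q$. For any $\mathcal K\supseteq\mathcal X_1$, define
$$\Xi(y)=\sum_{x\in\mathcal K}v(x)w(x)\Lambda(x,y)-v(y)w(y),\qquad y\in\mathcal K\setminus\mathcal X_1.$$
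In the inner product of Step 5, $\Phi(\Xi)\le16J^2B^2\sqrt N$. If $\mathcal K=\mathcal X$, then also $\Phi(\Xi)\le4B^2\sqrt V$, where $V=\sum_{x\in\mathcal K}\mu(x)^2/q(x)^2$.

This explains the exponent. For long horizons, $Q$ is about $N/\ell$ and $\widehat\Gamma$ is about $\sqrt N/\ell$. Their product is small once $\ell\gg N^{3/4}$.

## 4 Lower Bounds

**Theorem 4 (Necessity).** Let $\alpha\le1/4$, $2\le K\le\sqrt N$ and $L=\lceil3\log_2N\rceil$, with $N$ sufficiently large. Take two actions, with $\pi_e(1|x)=1$ and $\pi_b(1|x)=1/\rho$. Suppose $n\le\rho^{K-2}/100$ and either

1. the black box has type FW and $n\le n_0/L^9$, or
2. it has type F and $n\le N/L^9$.

Then there is a prior on MDPs with zero rewards and $w\le40$, and a black box exact for all of them, under which every valid procedure satisfies
$$\mathbb P\{y\in\widehat C(X_1)\}\ge1/3\qquad\text{for every }y\in\mathbb R.$$

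The oracle interval here is $\{0\}$, whereas every valid PI has infinite expected length. In particular no valid procedure is efficient, which completes Theorem 1. Letting $N\to\infty$ shows that the cost $\rho^K$ of subsampling is optimal on infinite state spaces, even with exact density ratios.

In case 1 the MDPs have $w\equiv1$. They cannot be distinguished from MDPs in which the target action slowly changes a hidden bit. That bit lets the target policy pass a series of gates, each of which stops half of the logged trajectories.

## 5 Conclusion and Discussion

The curse of horizon can be broken without trusting a model. Given accurate state density ratios, the calibration size stops growing at about $N^{3/4}$. A return model alone, even a perfect one, does not give a sublinear rate.

Our results are theoretical, and the constants and logarithms are not optimized. We assume a known behavior policy. The optimal rate for $K>\sqrt N$ and the sharp dependence on $\epsilon$ remain open.

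## A PROOFS OF THE UPPER BOUNDS

In this appendix, $\lesssim$ hides absolute constants.

**Ideal queues.** For each state, draw in advance an infinite i.i.d. sequence of target transitions, independently across states. Generate the trajectories that fill the queues as follows. At each visit, with probability $1/\rho$ use the next term of that state's sequence and mark it as kept. Otherwise draw from the law of a discarded transition.

This gives the correct joint law, and each real queue is a prefix of its infinite sequence. We may therefore analyze simulation from the infinite sequences. It agrees with the real simulation unless a queue runs out.

### Proof of Proposition 1

Each method turns a batch of data into one exact target trajectory, which may be censored, that is, unobserved.

For subsampling, use the first wholly kept trajectory, or an unobserved independent target trajectory if there is none. A batch of size $\lceil\rho^K\log(4/\epsilon)\rceil$ gives censoring probability at most $\epsilon/4$.

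For queues, start from the batch's first initial state and follow the ideal sequences. If $w\le\bar w$, this trajectory visits a state with $\mu<\epsilon/(8\bar wN)$ with probability at most $\epsilon/8$. With a batch of size $\lceil8BN\epsilon^{-1}\log(8N/\epsilon)\rceil$, all the other queues are nonempty except with probability $\epsilon/8$.

Use $\lceil8\epsilon^{-2}\log(1/\alpha)\rceil$ batches. Output $\widehat C_{\alpha-\epsilon}$ if at most a fraction $\alpha-\epsilon/2$ of the trajectories are censored or not covered by it. Otherwise output $\mathbb R$.

If the miscoverage of $\widehat C_{\alpha-\epsilon}$ is at most $\alpha$, validity is immediate. If it is larger, Hoeffding's inequality shows that this interval is output with probability at most $\alpha$. For an exact black box with $w\le\bar w$, the expected fraction is at most $\alpha-3\epsilon/4$, so the interval is output with probability at least $1-\alpha$. ∎

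### Proof of Lemma 1

Write $\Phi=\Phi(Z)$ and $s=\Phi/\ell$. Denote the two double averages in (1) by $\widehat\theta$ and $\widehat\Phi^2$. They are unbiased for $\theta$ and $\Phi^2$. If $m$ and $\Sigma$ are the mean and covariance of $Z$, then
$$\operatorname{Var}\widehat\theta=\|\Sigma\|_F^2/\ell^2+2m^\top\Sigma m/\ell\le s^2+2\theta s.$$
Thus $\mathbb E|\widehat\theta|\le2\theta+s$. Together with $\mathbb E\widehat\Phi\le\Phi$, this gives the first claim.

Since $12(s^2+2\theta s)\le(\theta/2+24s)^2$, Chebyshev's inequality gives
$$\theta\le2\widehat\theta+48\Phi/\ell$$
with probability at least $11/12$. Apply the same bound to $Z\otimes Z$, for which $\Phi(Z\otimes Z)\le R\Phi$. With probability at least $11/12$, we get $\Phi^2\le2\widehat\Phi^2+48R\Phi/\ell$, and so $\Phi\le\sqrt2\,\widehat\Phi+48R/\ell$. Combining the two bounds proves the second claim. ∎

### Proof of Theorem 2

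Condition on Step 1 and use ideal queues. This can only decrease $\Delta$, and it makes the vectors $Z$ i.i.d. Put $\widehat d=\widehat w\mu$. The mean $m=\mathbb EZ$ has coordinates
$$m^w(y)=\sum_{x\in\mathcal K}\widehat d(x)\Lambda(x,y)-\widehat d(y),\qquad m^F(x)=\widehat d(x)\,\mathbb E_x\phi(U),\tag{3}$$
where $y\notin\mathcal X_1$ and $\mathbb E_x$ refers to an excursion from $x$.

Let $G_x$ be the distribution function of its pseudo-return. For $u=\widehat F_x(t)$,
$$\{U<u\}\subseteq\{\widetilde Y\le t\}\subseteq\{U\le u\}.$$
Every proper initial segment of the finest dyadic partition is a disjoint union of at most $J$ dyadic cells. Cauchy–Schwarz therefore gives
$$\|G_x-\widehat F_x\|_\infty\le J\|\mathbb E_x\phi(U)\|+2^{-J}.$$

Let $\kappa(x)=\|F_x-\widehat F_x\|_\infty\in[0,1]$. By the Markov property,
$$\kappa(x)\le\|G_x-\widehat F_x\|_\infty+\sum_{y\in\mathcal K}\Lambda(x,y)\kappa(y).$$
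Multiply by $\widehat d(x)$, sum over $\mathcal K$ and use (3). The terms $\widehat d(y)\kappa(y)$ with $y\notin\mathcal X_1$ cancel. Since $\sum_x\widehat d(x)\le BK$, we obtain
$$\mathbb E\kappa(X_1)\le2J\sum_x\|m(x)\|+BK/\ell.\tag{4}$$

Let $p$ be the probability that a trajectory is crowded. If $p>1/\ell$, then $\Delta=\infty$ with probability at least $1-e^{-2}>5/6$.

If $p\le1/\ell$, let $Z^\circ$ equal $0$ on crowded trajectories and $Z$ otherwise, and let $m^\circ$ be its mean. Its squared weighted norm is at most $B^2K(17J+2)/\tau\le R$. By Lemma 1 and Cauchy–Schwarz, with probability at least $5/6$ either $\Delta=\infty$ or
$$\sum_x\|m^\circ(x)\|\le48\sqrt{Q\widehat\Gamma}.$$
Also $\sum_x\|m(x)-m^\circ(x)\|\le3BK/\ell$, because $\sum_x\|Z(x)\|\le3BK$.

In both cases, (4) gives $\Delta\ge\mathbb E\kappa(X_1)$ with probability at least $5/6$. By Hoeffding's inequality, the median satisfies this with probability at least $1-\delta$. Finally, for $\beta>0$ the miscoverage of $\widehat C_\beta$ is at most $\beta+2\mathbb E\kappa(X_1)$. ∎

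### Proof of Lemma 2

For an edge $e=(x,x')$ between consecutive stages, let $\mu(e)$ and $d(e)$ be its probabilities under the two policies. Then $d(e)\le B\mu(e)$. We ignore edges with $\mu(e)=0$.

*Step 1: an energy bound.* For a function $g$ on edges, let $\operatorname{div}g(x)$ be its sum over edges leaving $x$ minus its sum over edges entering $x$. We claim
$$\mathbb E\Big(\sum_{k=1}^K\frac{\operatorname{div}g(X_k)}{\mu(X_k)}\Big)^2\le4\sum_e\frac{g(e)^2}{\mu(e)}.\tag{5}$$
With $\psi_k=(g/\mu)(X_k,X_{k+1})$, the sum on the left equals
$$\sum_{k<K}\big(\mathbb E[\psi_k|X_k]-\psi_k\big)+\sum_{k<K}\big(\psi_k-\mathbb E[\psi_k|X_{k+1}]\big).$$
These are a forward and a backward martingale, as in Lyons and Zheng (1988). Each has second moment at most $\sum_k\mathbb E\psi_k^2$, which proves (5).

If $\mathcal K=\mathcal X$, take $g(x,y)=d(x,y)f(y)$. Then (5) gives
$$\mathbb E\Big(\sum_yf(y)\Xi(y)\Big)^2\le4B^2\sum_y\mu(y)f(y)^2.$$
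This proves the second assertion of the lemma.

*Step 2: dyadic decomposition.* Let $(X_k^e)$ be an independent target trajectory, and let $\mathbb E_e$ integrate over it alone. Put $H_k=\mathbb I\{X_k^e=X_k\}/\mu(X_k)$. If the target trajectory visits the checkpoint $y\in\mathcal X_t$, let $s<t$ be the stage of its preceding checkpoint. Then
$$\Xi(y)=\mathbb E_e\big[\mathbb I\{X_t^e=y\}(H_s-H_t)\big].$$

Split $[s,t]$ into maximal dyadic intervals $[j2^i,(j+1)2^i]$. There are at most two of each length, and $0\le i<J$. Let $E(y,I)$ be the event that $y$ is visited and $I$ occurs in this splitting, and let $p(y,I)$ be its probability. For fixed $I$ these events are disjoint. For fixed $y$ and $i$,
$$\sum_{|I|=2^i}p(y,I)\le2d(y)\le4\bar wq(y).$$

For $I=[a,b]$ of length $2^i$ with $p(y,I)>0$, define
$$W_i(y,I)=p(y,I)^{-1/2}\,\mathbb E_e\big[\mathbb I_{E(y,I)}(H_a-H_b)\big].$$
We give $W_i$ the ordinary Euclidean norm. By telescoping, $\Xi(y)=\sum_i\sum_Ip(y,I)^{1/2}W_i(y,I)$. The linear map applied to each $W_i$ has squared operator norm at most $4\bar w$. So (2) gives
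$$\Phi(\Xi)\le4\bar wJ\sum_i\Phi(W_i).\tag{6}$$

*Step 3: the diagonal blocks.* Fix $i$, and partition $\mathbf M=\mathbb E\,W_i\otimes W_i$ into blocks indexed by intervals. For a vector $f$, put
$$f_I=\sum_yf(y,I)\,p(y,I)^{-1/2}\,\mathbb I_{E(y,I)}.$$
Then $\mathbb E_ef_I^2=\sum_yf(y,I)^2$ and $\langle f,W_i\rangle=\sum_I\mathbb E_e[f_I(H_a-H_b)]$.

The variable $\mathbb E_e[f_IH_a]=w(X_a)\,\mathbb E_e[f_I|X_a^e=X_a]$ has second moment at most $\bar w\,\mathbb E_ef_I^2$, by Jensen's inequality. The same holds at $b$. Hence
$$\|\mathbf M_{II}\|_{\rm op}\le4\bar w.\tag{7}$$

*Step 4: a block-diagonal majorant.* For an edge $e$ whose two stages lie in $I$, put $g(e)=\mathbb E_e[f_I\,\mathbb I\{e\text{ is used}\}]$. By telescoping, the sum in (5) is $\langle f,W_i\rangle$. Thus $\mathbf M\preceq\mathbf G$, where
$$f^\top\mathbf Gf=4\sum_eg(e)^2/\mu(e).$$
Each edge lies in just one interval of length $2^i$, so $\mathbf G$ is block diagonal.

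Let $p(y,I,e)$ be the probability that $E(y,I)$ occurs and $e=(x,x')$ is used. Let $\Pi(x',y)$ be the target probability that $y$ is the first checkpoint at or after $x'$. For $e$ in $I$, the Markov property gives
$$p(y,I,e)\le d(e)\Pi(x',y)\le B\mu(e)\Pi(x',y).$$
The state $x'$ determines $I$, and $\sum_xp(y,I,(x,x'))\le p(y,I)$. Therefore
$$\operatorname{tr}\mathbf G=4\sum_I\sum_{e\text{ in }I}\sum_y\frac{p(y,I,e)^2}{p(y,I)\mu(e)}\le4B\sum_{x'}\sum_y\Pi(x',y)\le4BN.$$
With (7), this yields
$$\Phi(W_i)^2=\operatorname{tr}\mathbf M^2\le\operatorname{tr}(\mathbf{MG})=\sum_I\operatorname{tr}(\mathbf M_{II}\mathbf G_{II})\le16\bar wBN.$$
Substituting in (6) completes the proof. ∎

### Proof of Theorem 3

A binomial variable $S$ satisfies each of $S\le2\mathbb ES+J$ and $S\ge\mathbb ES/2-J$ except with probability $e^{-J}$. So, except with probability $2Ne^{-J}$, Step 1 yields
$$\mu/2-\tau\le\bar\mu\le2\mu+\tau.$$
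Condition on such an outcome. Then $\mu\le2q$, and $\mu>\tau$ outside $\mathcal K$. If $K>N^{1/4}$, we also have $\mu\le8\tau$ on $\mathcal K\setminus\mathcal X_1$. We again use ideal queues.

*Step 1: the algorithm does not abort.* This is immediate if $K\le N^{1/4}$, so suppose otherwise. For $x\notin\mathcal X_1$, let $n_x$ count the excursions of one logged trajectory that enter $x$. Decomposing a target visit to $x$ according to the preceding checkpoint gives
$$\mathbb En_x\le(1+\zeta)d(x)/B\le\mu(x).\tag{8}$$
This bound holds for either choice of $\mathcal K$.

Let $I_k$ indicate that an excursion is launched at stage $k$, that $X_{k+1}\in\mathcal X\setminus\mathcal K$, and that the excursion enters $x$. Put $n_x'=\sum_kI_k$. Then $n_x\le n_x'+1$, and $n_x=n_x'$ for $x\notin\mathcal K$.

Let $\mathcal F_k$ contain the logged trajectory up to $X_{k+1}$ and all excursions launched by stage $k$, with their ranks. On $\{I_k=1\}$,
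$$\mathbb E\Big[\sum_{j>k}I_j\,\Big|\,\mathcal F_k\Big]\le\frac{\mathbb En_x}{\mu(X_{k+1})}\le\frac{\mu(x)}\tau.$$
By induction, $\mathbb E\binom{n'_x}j\le\mu(x)(\mu(x)/\tau)^{j-1}$ for $j\ge1$. Consequently
$$\mathbb E(1+t)^{n_x'}\le1+2t\mu(x)\qquad\text{for }0\le t\le\tau/(2\mu(x)).$$

For $x\notin\mathcal K$, take $t=\tau/(2\mu(x))$. Using $\log(1+t)\ge t/2$, the demand from $2\ell$ trajectories exceeds $12\ell\mu(x)$ with probability at most $e^{2J-3J}$. The queue at $x$ holds at least $13\ell\mu(x)-J\ge12\ell\mu(x)$ transitions, except with probability $e^{-J}$.

For $x\in\mathcal K$, take $t=1/16$ to get $\mathbb P(n_x>17J)\le2e^{-J}$. A union bound over states and trajectories puts the total probability of all the failures so far below $0.01$.

*Step 2: the second moment.* Subtract from the excursion contribution at stage $k$ its conditional mean given $\mathcal F_{k-1}$. This writes $Z^w$ and $Z^F$ as martingales plus remainders.

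The second-moment matrix of each martingale is at most the sum of those of its uncentered increments. That sum is block diagonal over states. By (8) and the launch probabilities, its block at $x$ has trace at most $B^2\mu(x)/q(x)$. Each martingale therefore has $\Phi\le B^2\sqrt V$.

The remainder of $Z^w$ is $\Xi$ plus an error bounded at $y$ by $\zeta\{\Xi(y)+2v(y)w(y)\}$. The remainder of $Z^F$ is $v(x)\widehat w(x)\mathbb E_x\phi(U)$. Since $d_{\rm TV}(G_x,\widehat F_x)\le2\zeta$, we have $\|\mathbb E_x\phi(U)\|\le4\zeta$. These two errors have expected squared weighted norm at most a constant times
$$\zeta^2\Big(\mathbb E\|\Xi\|^2+B^2\sum_{\mathcal K}\mu/q\Big)\le\zeta^2\sqrt N\big(\Phi(\Xi)+B^2\sqrt V\big).$$
As $\zeta^2\sqrt N\le1$, (2) gives
$$\Phi(Z)\lesssim\Phi(\Xi)+B^2\sqrt V.$$
Moreover $V\le\min\{4N,2K\ell\}$. By (3), $\|m(x)\|\lesssim\zeta d(x)$, so $\theta\lesssim\zeta^2B^2\mu(\mathcal K)$.

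*Step 3: the rates.* Write $\ell=\lambda n_0$ with $\lambda\ge1$.

If $K>N^{1/4}$, then $Q\le1+4N\tau\le5JN^{1/4}$. Lemma 2 and $K\le\sqrt N$ give
$$Q\Big(\frac{\Phi(Z)}\ell+\frac R{\ell^2}\Big)\lesssim JN^{1/4}\,\frac{J^2B^2\sqrt N}\ell=\frac{J^3B^2}\lambda.$$
In this case $Q\mu(\mathcal K)\le2Q^2\lesssim J^2\sqrt N$.

If $K\le N^{1/4}$, then $Q=K+NJ/\ell$, and the second part of Lemma 2 gives
$$Q\Big(\frac{\Phi(Z)}\ell+\frac R{\ell^2}\Big)\lesssim B^2\Big(\frac{K\sqrt N}\ell+\frac{JN\sqrt K}{\ell^{3/2}}\Big)\lesssim\frac{JB^2}\lambda.$$
In this case $Q\mu(\mathcal K)=QK\le2J\sqrt N$.

In both cases, Lemma 1 yields
$$Q\,\mathbb E\widehat\Gamma\lesssim J^3B^2(\lambda^{-1}+\zeta^2\sqrt N).$$
Also $K/\ell\le1/\lambda$. By Markov's inequality and Step 1, each round satisfies the asserted bound with probability at least $5/6$. Hoeffding's inequality transfers it to the median. ∎

## B PROOF OF THEOREM 4

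Fix $y$. We construct two priors, called the null and the alternative, with the same deterministic initial state. Null MDPs have zero rewards and share an exact black box. We show that

- (a) under the alternative, the target return equals $y$ with probability at least $0.65$;
- (b) the two laws of the logged data are within $0.02$ in total variation.

Apply validity to the alternative MDPs with the null's black box. By (a), $\mathbb P(y\in\widehat C)\ge0.65-\alpha\ge0.4$ under the alternative. By (b), this probability is at least $0.38$ under the null, which proves the theorem.

Stages not described below have one reachable state. All $o(1)$ terms are uniform as $N\to\infty$.

### B.1 Type FW

Let $K'=\min\{K-1,\lfloor N^{1/4}\rfloor\}$ and $M=\lfloor N/(4K')\rfloor$. Then $n_0\asymp K'M^{2/3}=O(M)$. Put $D=2nL$, which is at most $M/2$, and $\gamma=L^{-2}$.

**The states.** Each of the stages $2,\dots,K'+1$ has $M$ *cells*. A state consists of a cell and a visible bit. Under both priors, a uniformly random set of $D$ cells in each stage is *heavy* and the rest are *light*. Each cell also has a hidden fair bit. These choices are independent. The *label* of a state is the sum modulo two of its visible bit and its cell's hidden bit.

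**The transitions.** The stages are grouped into blocks, specified below. A *run* starts at the beginning of each block and after each action $0$. Each run is heavy with probability $\gamma$ and light otherwise. At each of its stages, it visits a uniform cell of its own type.

Labels evolve independently across runs, by rules specified below. The null uses the same rule for both types. The alternative changes it only on light runs. Given the hidden choices, a state determines its type and label, so these rules define an MDP.

The actions have the same law under both priors. Except with probability $nK2^{-L}=o(1)$, every logged run has at most $L$ stages. Condition on such actions. The visited cells also have the same law under both priors.

Form the bipartite graph joining each run to the cells it visits. It has at most $nK'$ components. For a component $c$, let $r_c$ be its number of runs. Let $\nu_c$ be its number of visits minus its number of cells. Connectivity gives $r_c\le\nu_c+1$.

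The *observations* of $c$ are its visible bits and any of its labels that we reveal. Let $\chi_c$ be the chi-square divergence of their alternative law from their null law, given that $c$ is light.

**Lemma 3 (Masking).** Put
$$\eta=\frac4{\gamma^2}\cdot\frac D{M-D}=O(L^5n/M)=O(L^{-4}).$$
Suppose $\chi_c=0$ whenever $\nu_c=0$. Given the actions and cells, the chi-square divergence between the laws of all the observations is at most $\exp(\sum_c\eta^{2\nu_c}\chi_c)-1$.

*Proof.* Suppose that in some stage the heavy runs make $u_0$ visits to $v_0$ cells, and the light runs make $u_1$ visits to $v_1$ cells. In falling factorials, that stage contributes
$$\frac{(D)_{v_0}(M-D)_{v_1}}{(M)_{v_0+v_1}}D^{-u_0}(M-D)^{-u_1}$$
to the likelihood of the types.

A component $c$ has at most $r_cL$ cells. If $\nu_c\ge1$, changing it from heavy to light therefore multiplies the posterior weight by at most
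$$\gamma^{-r_c}(1-n/D)^{-r_cL}\Big(\frac D{M-D}\Big)^{\nu_c}\le\Big(\frac2\gamma\Big)^{\nu_c+1}\Big(\frac D{M-D}\Big)^{\nu_c}\le\eta^{\nu_c}.$$
This holds whatever the other types are. So any set $\mathcal A$ of components is entirely light with posterior probability at most $\prod_{c\in\mathcal A}\eta^{\nu_c}$.

Given the types, the observations are independent across components. Their null law does not depend on the types. Using two independent posterior draws of the types, the second moment of the likelihood ratio is
$$\mathbb E\prod_{c\text{ light in both}}(1+\chi_c)=\sum_{\mathcal A}\mathbb P(\mathcal A\text{ is light})^2\prod_{c\in\mathcal A}\chi_c\le\prod_c(1+\eta^{2\nu_c}\chi_c).\qquad∎$$

For (b), it now suffices to show that $\mathbb E\sum_c\eta^{2\nu_c}\chi_c=o(1)$, and that a nonzero reward is logged with probability at most $0.01+o(1)$.

**Short horizons: $K'<L^4$.** Here $K'=K-1$. Use one block and reveal no labels. Null labels are independent fair bits. The null state law then does not depend on the actions, so $w\equiv1$.

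Under the alternative, a light run has constant label $1$ if it starts the block, and constant label $0$ otherwise. Reward $y$ is paid at the last stage, in light states with label $1$. The target receives it with probability $1-\gamma$. It appears in the log with probability at most $n\rho^{-(K-2)}\le0.01$.

The visible bits of a component are uniform under the null. Under the alternative, the hidden bits make the probability of any pattern at most $2^{-\#\text{cells}}$. Hence $\chi_c\le2^{\nu_c}-1$, and
$$\sum_c\eta^{2\nu_c}\chi_c\le2nK'\eta^2=O(L^{10}K'n^3/M^2)=O(K'^4L^{-17})=o(1).$$

**Long horizons: $K'\ge L^4$.** Use $L$ blocks of $\lfloor K'/L\rfloor$ stages each, and put $\sigma=L^2/K'$. Note that $L\sigma\le1/L$.

A run starts with a fair label. At each later step its label is overwritten with probability $\sigma$ and is otherwise retained. No overwriting occurs on steps into the last $L^2$ stages of a block. The overwriting value is a fair bit, except on light runs under the alternative, where it is $1$.

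At the end of a block, a trajectory with label $0$ enters an absorbing chain with zero rewards. A trajectory with label $1$ continues. The alternative pays $y$ for passing all $L$ blocks.

Under the null, the state law again does not depend on the actions, so $w\equiv1$. Under the alternative, the target fails a block with probability at most $\gamma+e^{-L/4}$. It thus receives $y$ with probability $1-o(1)$, which is (a).

A logged run that reaches the end of a block has never been overwritten. So a logged trajectory passes each block with probability $1/2$, and the reward appears in the log with probability at most $n2^{-L}$.

Give the observer $n$ independent passes through every block, and reveal their final labels. The logged states and actions are a function of these data. The conditioning on actions and Lemma 3 apply unchanged. We bound $\chi_c$ as follows.

*Any component.* Under the alternative, the label of a light run changes at most once, and does so with probability at most $L\sigma$. The likelihood ratio of its label path is at most $(1-\sigma/2)^{-L}(1+\mathbb I\{\text{a change occurs}\})$. Its divergence is therefore at most $3L\sigma$. By independence and data processing,
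$$\chi_c\le(1+3L\sigma)^{r_c}-1\le6L\sigma\,2^{\nu_c}.\tag{9}$$

*Components reaching the end of a block.* If $r_c<L$, the component lies where no overwriting occurs, so $\chi_c=0$. Otherwise $\nu_c\ge L-1$. By (9), these components contribute at most $6nK'(2\eta^2)^{L-1}=o(1)$.

*Other components that are trees.* Write bits as signs, and expand the law of the visible signs in products over sets of visits. The hidden bits make the mean of a product zero unless the set meets each cell an even number of times. There are $2^{\nu_c}$ such sets, and for each of them the product equals the product of the labels.

A nonempty such set is a forest whose leaves are all runs, and it has at least two leaves. The label at a leaf has mean zero under the null. Under the alternative, its mean is at most $L\sigma$ in absolute value. Since runs are independent, the null law is uniform, and Parseval's identity gives
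$$\chi_c\le(2^{\nu_c}-1)(L\sigma)^4.$$
With the preceding case, this shows that $\chi_c=0$ whenever $\nu_c=0$. These components contribute at most
$$2nK'\eta^2(L\sigma)^4=O\Big(\frac{L^{22}n^3}{K'^3M^2}\Big)=O(L^{-5}).$$

*Components containing a cycle.* A cycle through $r\ge2$ runs can be specified in at most $K'n^rL^{r-1}$ ways. It requires $r$ disjoint pairs of visits to share cells. Given the types and the heavy sets, this has probability at most $D^{-r}$. The expected number of cycles is therefore at most $K'$. By (9), these components contribute in expectation at most
$$12K'\eta^2L\sigma=O(L^{-5}).$$

This proves (b), and with it case 1.

### B.2 Type F

**Two laws with matching moments.** Let
$$c_j=\prod_{i\le L,\,i\ne j}\frac{i^4}{i^4-j^4},\qquad j=1,\dots,L.$$
By Lagrange interpolation, $\sum_jc_jf(j^4)=f(0)$ for every polynomial $f$ of degree below $L$. The sign of $c_j$ is $(-1)^{j-1}$. Using $i(j-i)\le j^2/4$,
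$$|c_j|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le2\prod_{i<j}\frac{i(j-i)}{j^2}\le8\cdot4^{-j}.$$
The two measures
$$\sum_{j\text{ odd}}c_j\delta_{j^4}\qquad\text{and}\qquad\delta_0+\sum_{j\text{ even}}|c_j|\delta_{j^4}$$
thus have the same total mass, which lies in $[1,23/15]$. Normalize them to laws $P_0$ and $P_1$. Their moments of order below $L$ agree, and $P_1\{0\}\ge15/23>0.65$. The law $P_0$ is supported on $[1,L^4]$, with mean at most $1+8\sum_{j=3,5,\dots}j^44^{-j}<18$.

**The MDPs.** Let $H=\min\{K-1,L\}$ and $M=\lfloor N/(2L)\rfloor$. The stages $2,\dots,H+1$ each have $M$ states, called *lanes*. Draw lane weights $V_1,\dots,V_M$ independently, from $P_0$ under the null and from $P_1$ under the alternative.

The first lane is uniform. Action $1$ retains the lane. Action $0$ redraws it with probabilities proportional to the $V_b$, or arbitrarily if they all vanish. The alternative pays $y$ at stage $H+1$ in the lanes with $V_b=0$. This gives (a).

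By Chebyshev's inequality, $\sum_bV_b\le20M$ with null probability $1-o(1)$. We condition the null prior on this event, at a cost of $o(1)$ in total variation. Every lane then has $\mu\ge1/(40M)$ and $d=1/M$, so $w\le40$.

**Indistinguishability.** Put $\lambda=1/(2L^4)$, and give the observer independent counts $S_b\sim\mathrm{Poisson}(\lambda V_b)$. Since $\lambda V_b\le1/2$, expanding the Poisson probabilities in powers of $V_b$ bounds the total variation between the two laws of $S_b$ by
$$\frac12\sum_{r\ge L}\frac{2^r}{r!}\,2^{-r}\le\frac1{L!}.$$
The two count vectors are therefore within $M/L!=o(1)$.

Listing the counted lanes in random order gives i.i.d. draws from the redrawing distribution. Under the null, the list has at least $\lambda M/2\ge nL$ entries with probability $1-o(1)$. It then supplies every redraw in the log. Hence the logged states and actions can be coupled to agree with probability $1-o(1)$.

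On that event, a nonzero reward requires $H-1$ consecutive actions $1$. This occurs in the log with probability at most $n\rho^{-(H-1)}\le0.01$. This proves (b), and with it case 2. ∎
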